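\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\dd}{\mathfrak{D}}

\begin{document}

\title[Normality of the plug-in estimator of entropy]
{A short proof of asymptotic normality for the plug-in estimator of entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F05, 60F10, 62G20, 94A17}
\keywords{Entropy, plug-in estimator, Lyapunov's condition, Berry-Esseen bound,
moderate deviations}

\begin{abstract}
We give a short proof of the central limit theorem of Miao and Yu for the plug-in
estimator of Shannon's entropy on an alphabet that changes with the sample size.
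A third moment bound, obtained from Jensen's inequality, replaces the whole
verification of Lindeberg's condition. With one more lemma, we also recover their
Berry-Esseen bound and moderate deviation principle in sharper forms.
\end{abstract}

\maketitle

\section{Introduction}

For each $n\ge1$, let $X_{1,n},\dots,X_{n,n}$ be independent observations from a
distribution $p_n$ on the finite alphabet $\{1,\dots,K(n)\}$. Shannon's entropy
\cite{Shannon} of $p_n$ and its plug-in estimator are
$$
H_n=-\sum_{i=1}^{K(n)}p_n(i)\ln p_n(i),\qquad
\hat H_n=-\sum_{i=1}^{K(n)}\hat p_n(i)\ln\hat p_n(i),
$$
where $\hat p_n(i)=n^{-1}\sum_{k=1}^nI_{\{X_{k,n}=i\}}$ and $0\ln0=0$. Write
$\sigma_n^2=\operatorname{Var}(\ln p_n(X_{1,n}))$. We are concerned with the limit
\begin{equation}\label{clt}
\frac{\sqrt n}{\sigma_n}(\hat H_n-H_n)\xrightarrow{\dd}N(0,1).
\end{equation}

When the distribution is fixed and nonuniform, \eqref{clt} is due to Basharin
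\cite{Basharin}. Paninski \cite{Paninski} studied growing alphabets for which
$n\sigma_n^2$ is at least a positive power of $n$, and Zhang and Zhang \cite{ZZ}
built on this to treat a fixed distribution on a countable alphabet. Rates in the
countable case were given by Yu and Miao \cite{YM}. The work closest to ours is that
of Miao and Yu \cite[Theorem 2.1]{MY}, who proved \eqref{clt} whenever
\begin{equation}\label{MYcond}
K(n)\to\infty,\qquad K(n)=o(\sqrt n\sigma_n),\qquad \ln n=o(\sqrt n\sigma_n).
\end{equation}

The error $\hat H_n-H_n$ is the average of the variables
$$
T_{k,n}=-\ln p_n(X_{k,n})-H_n,\qquad 1\le k\le n,
$$
minus a relative entropy, which is easily controlled by the chi-square statistic.
The difficulty lies in the average, since the $T_{k,n}$ have no uniform bound and
$\sigma_n$ may tend to zero. Most of the proof in \cite{MY} is spent on Lindeberg's
condition for these variables. It separates $\ln p_n(X_{1,n})$ from its mean, splits
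the tail event in two, counts the letters of large probability, estimates a sum over
the letters of small probability, and handles the mean by Chebyshev's inequality.

In this note all of those steps are replaced by the inequality
\begin{equation}\label{key}
\ee|T_{1,n}|^3\le4\sigma_n^2\ln\frac{2K(n)}{\sigma_n^2}.
\end{equation}
Its proof takes a few lines and involves no truncation and no classification of the
letters. Under \eqref{MYcond} the logarithm is eventually at most $\ln n$, so
Lyapunov's condition is immediate.

The decomposition of $\hat H_n-H_n$ and the chi-square bound are taken from
\cite{Paninski,MY}, and we include their proofs. The general principle behind
\eqref{key}, that an exponential moment bounds higher moments by the variance times
logarithmic factors, is familiar from Bernstein-type inequalities; see Koltchinskii
\cite{Kol}, and Shen and Lv \cite{SL} for related recent work. What we add is the
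observation that the identity $\ee[1/p_n(X_{1,n})]=K(n)$ supplies an exponential
moment good enough for the whole range \eqref{MYcond}. Below, $C$ is a positive
absolute constant, not necessarily the same at each occurrence.

\section{Main results}

We assume that every $p_n(i)$ is positive; this loses nothing, because deleting the
null letters only lowers $K(n)$. We also assume that $p_n$ is nonuniform, so that
$\sigma_n>0$ and $K(n)\ge2$. Put
$$
s_n=\sqrt n\sigma_n,\qquad Z_n=\frac{\sqrt n}{\sigma_n}(\hat H_n-H_n).
$$
Our main purpose is to prove the following theorem.

\begin{thm}\label{thm1}
If
\begin{equation}\label{cond}
\frac{K(n)}{s_n}\to0\qquad\text{and}\qquad\frac{\ln n}{s_n}\to0,
\end{equation}
then $Z_n\xrightarrow{\dd}N(0,1)$.
\end{thm}

\begin{rem}
This is \cite[Theorem 2.1]{MY} without the hypothesis $K(n)\to\infty$. The two ratios
in \eqref{cond} appear directly in the proof: $K(n)/s_n$ bounds the mean of the
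remainder, and $4\ln n/s_n$ bounds Lyapunov's ratio.
\end{rem}

The next two results contain the other two theorems of \cite{MY}. They are not
needed for Theorem \ref{thm1}, and for them the gain is in the statements rather
than in the length of the proofs. Let $\Phi$ be the distribution function of
$N(0,1)$, and let $\Delta_n=\sup_x|\pp(Z_n\le x)-\Phi(x)|$.

\begin{thm}\label{thm2}
For every $n$ with $K(n)\le s_n$ and every $0\le\delta\le1$,
\begin{equation}\label{be1}
\Delta_n\le C\left(\frac{\ee|T_{1,n}|^{2+\delta}}{n^{\delta/2}\sigma_n^{2+\delta}}
+\frac{K(n)+\ln s_n}{s_n}\right).
\end{equation}
In particular,
\begin{equation}\label{be2}
\Delta_n\le C\,\frac{K(n)+\ln n}{s_n}.
\end{equation}
\end{thm}

\begin{rem}
The bound in \cite[Theorem 2.2]{MY} has $\sqrt{K(n)/s_n}$ in place of the last term
of \eqref{be1}. That bound is trivial if $K(n)>s_n$. Otherwise it follows from
\eqref{be1}, since $\ln s_n\le\sqrt{s_n}$ gives
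$(K(n)+\ln s_n)/s_n\le2\sqrt{K(n)/s_n}$.
\end{rem}

\begin{thm}\label{thm3}
Suppose that, for some $\delta>0$,
\begin{equation}\label{expm}
\sup_n\ee\exp(\delta|T_{1,n}|/\sigma_n)<\infty.
\end{equation}
Let $b_n>0$ satisfy $b_n\to\infty$, $b_n=o(\sqrt n)$ and
\begin{equation}\label{scale}
b_n=o(s_n),\qquad K(n)=o(b_ns_n).
\end{equation}
Then $b_n^{-2}\ln\pp(|Z_n|>rb_n)\to-r^2/2$ for every $r>0$.
\end{thm}

\begin{rem}\label{rem3}
Instead of \eqref{scale}, \cite[Theorem 2.3]{MY} assumes that, for $\varepsilon>0$,
\begin{equation}\label{MYscale}
\frac1{b_n^2}\ln\sum_{i=1}^{K(n)}\exp\left(-2\varepsilon b_ns_np_n^2(i)\right)\to-\infty.
\end{equation}
Some letter has probability at most $1/K(n)$, so the left side is at least
$-2\varepsilon s_n/(b_nK(n)^2)$. Thus \eqref{MYscale} forces $b_nK(n)^2=o(s_n)$,
which implies \eqref{scale}.
\end{rem}

\section{Examples}

The first example illustrates the three theorems. The second shows that nothing
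essential is lost in \eqref{key}. In both, $n$ is taken large.

\begin{exa}
As in \cite[Example 3.1]{MY}, let $p_n(i)$ be proportional to $1/i$. Take
$K(n)=\lfloor n^\lambda\rfloor$ with $0<\lambda\le1/2$. Then
$T_{1,n}=\ln X_{1,n}-\ee\ln X_{1,n}$. The variable $\ln X_{1,n}/\ln K(n)$ lies in
$[0,1]$ and is asymptotically uniform, because $\pp(X_{1,n}\le K(n)^t)\to t$ for
$0\le t\le1$. Hence
$$
\sigma_n^2\sim\tfrac1{12}(\ln K(n))^2,\qquad |T_{1,n}|\le\ln K(n),
$$
and both \eqref{cond} and \eqref{expm} hold. By \eqref{be2},
$\Delta_n=O(n^{\lambda-1/2}/\ln n)$. Theorem \ref{thm3} applies to every
$b_n\to\infty$ with $b_n=o(\sqrt n)$, whereas by Remark \ref{rem3} no such scale
satisfies \eqref{MYscale} when $\lambda>1/4$.
\end{exa}

\begin{exa}
Let $K(n)\to\infty$ with $K(n)=o(\ln n)$, and set
$$
p_n(1)=1-\frac1n,\qquad p_n(i)=\frac1{n(K(n)-1)},\quad 2\le i\le K(n).
$$
Then $T_{1,n}=\ell_n(I_{\{X_{1,n}\ne1\}}-1/n)$ with
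$\ell_n=\ln[(n-1)(K(n)-1)]\sim\ln n$. Therefore
$$
s_n\sim\ln n,\qquad
\frac{\ee|T_{1,n}|^3}{\sigma_n^2}\sim\ln n\sim\ln\frac{2K(n)}{\sigma_n^2},
$$
so \eqref{key} is attained up to the constant factor. Moreover $K(n)/s_n\to0$, but
$\pp(\hat H_n=0)\ge(1-1/n)^n\to e^{-1}$. Thus $Z_n$ has an atom whose mass stays away
from zero, and it is not asymptotically normal. The second condition in \eqref{cond}
therefore cannot be relaxed to $\ln n=O(s_n)$.
\end{exa}

\section{Proofs of main results}

There are two lemmas, and Theorem \ref{thm1} uses only the first. We write $K$ for
$K(n)$.

\begin{lem}\label{lem1}
Let $X$ have a nonuniform distribution $p$ with $K$ atoms and entropy $H$. Put
$T=-\ln p(X)-H$ and $\sigma^2=\ee T^2$. Then
$$
\ee|T|^3\le4\sigma^2\ln\frac{2K}{\sigma^2}.
$$
\end{lem}

\begin{proof}
Let $Y=-\ln p(X)$. Then $\ee e^Y=K$, and so $e^H=e^{\ee Y}\le K$. As $Y$ and $H$ are
nonnegative, $|T|\le\max(Y,H)$, whence $\ee e^{|T|}\le2K$. Now apply Jensen's
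inequality under the probability measure $(T^2/\sigma^2)\,d\pp$, and use
$t^2\le e^{2t/e}\le e^{3t/4}$ for $t\ge0$:
\[
\exp\left(\frac{\ee|T|^3}{4\sigma^2}\right)
\le\frac{\ee\left(T^2e^{|T|/4}\right)}{\sigma^2}
\le\frac{\ee e^{|T|}}{\sigma^2}\le\frac{2K}{\sigma^2}.\qedhere
\]
\end{proof}

The second lemma is a weaker form of a theorem of Agrawal
\cite[Theorem I.3]{Agrawal}. The proof follows Proposition II.2 and Remark 3 of that
paper.

\begin{lem}\label{lem2}
Let $(N_1,\dots,N_K)$ be multinomial with $m\ge0$ trials and positive probabilities
$q_1,\dots,q_K$, where $K\ge2$. Put $G=\sum_{i:N_i>0}N_i\ln\frac{N_i}{mq_i}$. Then
$\ee e^{G/2}\le3^{K-1}$.
\end{lem}

\begin{proof}
First let $K=2$, and let $g(j)$ be the value of $G$ when $N_1=j$. Chernoff's bound
for the binomial law \cite[Theorem 1]{Hoeffding} says that
$\pp(N_1\ge j)\le e^{-g(j)}$ for $j\ge mq_1$ and $\pp(N_1\le j)\le e^{-g(j)}$ for
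$j\le mq_1$. Given $x\ge0$, apply it on each side of $mq_1$ to the nearest $j$ with
$g(j)>x$, if there is one. This gives $\pp(G>x)\le2e^{-x}$, and hence
$$
\ee e^{G/2}\le1+\frac12\int_0^\infty e^{x/2}\,\pp(G>x)\,dx\le3.
$$
For $K>2$ we have $G=G'+G''$. Here $G'$ is the same statistic for the pair
$(m-N_K,N_K)$ with probabilities $(1-q_K,q_K)$, and $G''$ is the statistic for
$(N_1,\dots,N_{K-1})$ with $m-N_K$ trials and probabilities $q_i/(1-q_K)$. Given
$N_K$, the latter vector is multinomial with exactly these parameters. By induction,
\[
\ee e^{G/2}=\ee\left[e^{G'/2}\,\ee\left(e^{G''/2}\mid N_K\right)\right]
\le3\cdot3^{K-2}.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
Adding and subtracting $\sum_i\hat p_n(i)\ln p_n(i)$ gives $Z_n=W_n-R_n$, where
$$
W_n=\frac1{s_n}\sum_{k=1}^nT_{k,n},\qquad
R_n=\frac n{s_n}\sum_{i=1}^K\hat p_n(i)\ln\frac{\hat p_n(i)}{p_n(i)}.
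$$
The variables $T_{1,n},\dots,T_{n,n}$ are independent and identically distributed,
with mean $0$ and variance $\sigma_n^2$. As soon as $s_n\ge K$, we have
$2K/\sigma_n^2=2Kn/s_n^2\le n$ because $K\ge2$, and Lemma \ref{lem1} yields
\begin{equation}\label{lyap}
\frac{n\,\ee|T_{1,n}|^3}{s_n^3}\le\frac{4\ln n}{s_n}.
\end{equation}
This tends to $0$, so $W_n\xrightarrow{\dd}N(0,1)$ by Lyapunov's central limit
theorem.

Next put $x=\hat p_n(i)/p_n(i)$ in $x-1\le x\ln x\le(x-1)+(x-1)^2$, multiply by
$p_n(i)$ and sum over $i$. The linear terms add up to $0$, so $R_n\ge0$ and
$$
\ee R_n\le\frac n{s_n}\sum_{i=1}^K\frac{\operatorname{Var}(\hat p_n(i))}{p_n(i)}
=\frac{K-1}{s_n}\to0.
$$
Slutsky's theorem completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
The variable $s_nR_n$ is the statistic $G$ of Lemma \ref{lem2} for the counts
$n\hat p_n(i)$. By Markov's inequality,
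\begin{equation}\label{tail}
\pp(R_n>a)\le3^Ke^{-as_n/2},\qquad a>0.
\end{equation}
Choose $a=2(K\ln3+\ln s_n)/s_n$. Since $R_n\ge0$, for every $x$ we get
$$
\pp(W_n\le x)\le\pp(Z_n\le x)\le\pp(W_n\le x+a)+\frac1{s_n}.
$$
The classical Berry-Esseen inequality for independent identically distributed
summands with $2+\delta$ moments \cite[Chapter 5]{Petrov} states that
$$
\sup_x|\pp(W_n\le x)-\Phi(x)|
\le C\frac{\ee|T_{1,n}|^{2+\delta}}{n^{\delta/2}\sigma_n^{2+\delta}}.
$$
Together with $\Phi(x+a)-\Phi(x)\le a$, these two displays prove \eqref{be1}.

The logarithm in Lemma \ref{lem1} must be positive, so $\sigma_n^2\le2K\le2s_n$, and
hence $s_n\le2n$. Now \eqref{be2} follows from \eqref{be1} with $\delta=1$ and from
\eqref{lyap}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
Fix a real $\lambda$, and put $U_n=T_{1,n}/\sigma_n$ and
$u_n=\lambda b_n/\sqrt n\to0$. By Taylor's formula and \eqref{expm},
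$$
\left|\ee e^{u_nU_n}-1-\frac{u_n^2}2\right|
\le|u_n|^3\,\ee\left(|U_n|^3e^{|u_nU_n|}\right)=O(|u_n|^3).
$$
Therefore
$$
\frac1{b_n^2}\ln\ee e^{\lambda b_nW_n}=\frac n{b_n^2}\ln\ee e^{u_nU_n}
\to\frac{\lambda^2}2.
$$
By the G\"artner-Ellis theorem \cite[Theorem 2.3.6]{DZ}, this convergence for all
$\lambda$ implies that
\begin{equation}\label{mdpW}
\frac1{b_n^2}\ln\pp(|W_n|>rb_n)\to-\frac{r^2}2\qquad\text{for all }r>0.
\end{equation}
Let $0<\varepsilon<r$ and $\eta_n=\pp(R_n>\varepsilon b_n)$. From \eqref{tail} and
\eqref{scale},
$$
\frac{\ln\eta_n}{b_n^2}
\le-\frac{s_n}{b_n}\left(\frac\varepsilon2-\frac{K\ln3}{b_ns_n}\right)\to-\infty.
$$
By \eqref{mdpW}, the term $\eta_n$ is therefore negligible on both sides of
$$
\pp(|W_n|>(r+\varepsilon)b_n)-\eta_n\le\pp(|Z_n|>rb_n)
\le\pp(|W_n|>(r-\varepsilon)b_n)+\eta_n.
$$
So all limit points of $b_n^{-2}\ln\pp(|Z_n|>rb_n)$ lie between
$-(r+\varepsilon)^2/2$ and $-(r-\varepsilon)^2/2$. Letting $\varepsilon\downarrow0$
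finishes the proof.
\end{proof}

\end{document}
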